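\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{main}{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbf{R}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\wall}{wall}

\begin{document}

\title{Dual potentials for capacity constrained transport with Lipschitz data: bounded variation and jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In capacity constrained optimal transport, two densities $f$ and $g$ are to be coupled at least cost by a joint density $h\le\bar h$. Korman, McCann and Seis proved that the dual problem has integrable solutions when the constraint is strictly feasible, and asked how regular these solutions are.

We show that for strictly feasible Lipschitz data, on bounded connected domains of any dimensions with negligible boundaries, every dual solution is bounded and has bounded variation. No twist or non-degeneracy of the cost is needed. The conclusion cannot be improved to continuity or to $W^{1,1}$. Indeed, on the line and in the plane there are examples with quadratic cost, constant capacity and polynomial densities in which every dual solution is discontinuous. On the line this persists under small $C^1$ perturbations of the data.

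We also show that a discontinuity forces the cost to split as a sum $p(x)+q(y)$ on a product of two sets of positive surface measure. In dimensions at least two, for constant capacity and $C^1$ densities whose critical sets have zero surface measure, the potentials are Lipschitz unless such a splitting occurs within level sets of $f$ and $g$.
\end{abstract}

\section{Introduction}

Much of what is known about the Monge--Kantorovich problem rests on a simple property of its dual. Each of the two dual potentials is an envelope of translates of the cost, and so it is as continuous, as Lipschitz and as semiconcave as the cost itself \cite{Villani}.

This mechanism is lost when the flow from $x$ to $y$ may not exceed a capacity $\bar h(x,y)$. Korman and McCann \cite{KM15,KM13} showed that for non-degenerate costs the optimal plan is then unique and equals $\bar h1_W$ for some set $W$. Duality is due to Levin \cite[Theorem 4.6.14]{RR}; see also \cite{KMSduality}. Korman, McCann and Seis \cite{KMS} proved that the dual problem has solutions in $L^1$, and their paper closes by asking whether these are continuous or differentiable, whether they lie in a H\"older or Sobolev space, and whether they inherit Lipschitz continuity and semiconcavity from the cost. The present paper answers these questions. Each has a negative answer in general, even for the quadratic cost and real-analytic data. What survives, for all strictly feasible Lipschitz data, is a bound on the total variation.

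Dual attainment has since been treated in a general convex framework \cite{PP}, and Levin's duality has been extended to barycenters \cite{Gamage}. We know of no earlier derivative estimate for the potentials that is valid for general Lipschitz costs. There is a regularity theory for other sparse regularizations of optimal transport \cite{GDN,GK}. In those problems the reference measure is the product of the marginals, so a Lipschitz bound comes directly from the first order conditions. The difficulty addressed here does not arise there.

We now describe the setting. Throughout, $X\subset\R^m$ and $Y\subset\R^n$ are the closures of bounded connected open sets $X^\circ$ and $Y^\circ$ whose boundaries are Lebesgue negligible. We write $|\cdot|$ for volume and $H^k$ for Hausdorff measure. The \emph{data} are bounded measurable functions: the surplus $s$ (minus the cost) and the capacity $\bar h$ on $X\times Y$, and densities $f$ on $X$ and $g$ on $Y$ of equal mass. Let $\Gamma$ be the set of densities $0\le h\le\bar h$ with marginals $f$ and $g$. The primal problem is to maximize $\iint sh$ over $\Gamma$. The dual problem is to minimize
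\begin{equation}\label{I}
I(u,v):=\iint[s(x,y)+u(x)+v(y)]_+\,\bar h\,dxdy-\int uf\,dx-\int vg\,dy
\end{equation}
over $L^1(X)\oplus L^1(Y)$. Its minimizers are the \emph{dual potentials}, and we always write
\[
w(x,y):=s(x,y)+u(x)+v(y).
\]
We call the data \emph{strictly feasible} if
\begin{equation}\label{S}
\kappa\le h_0\le\bar h-\kappa\qquad\text{for some $h_0\in\Gamma$ and some constant $\kappa>0$.}
\end{equation}
For continuous positive $f,g,\bar h$, this is equivalent to the hypothesis of \cite{KMS} that some $h\in\Gamma$ satisfies $h\le\bar h/\eta$ with $\eta>1$: one mixes $h$ with a little of the product coupling. Thus \cite[Theorem 4.2]{KMS} says that \emph{$I$ has a minimizer whenever $f,g,\bar h$ are continuous and \eqref{S} holds}. (Volumes and masses are normalized to one there, which can be arranged by scaling.) Minimizers need not be assumed unique, and our results concern all of them.

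\begin{main}[Bounded variation]
Let $s,\bar h,f,g$ be Lipschitz and strictly feasible. Then every minimizer $(u,v)$ of $I$ is bounded and of bounded variation, and
\[
\osc u+\osc v+|Du|(X^\circ)+|Dv|(Y^\circ)\le C\Lip(s).
\]
The constant $C$ depends only on $X$, $Y$, $\kappa$, $\|\bar h\|_\infty$ and the Lipschitz constants of $\bar h$, $f$ and $g$.
\end{main}

By interpolation, $u$ and $v$ belong to $W^{\theta,p}_{loc}$ whenever $\theta p<1$. On the line, a function with a jump belongs to none of the spaces $W^{\theta,p}_{loc}$ with $\theta p\ge1$, so the next result shows that this range is optimal. Recall that $s=x\cdot y$ is equivalent to the quadratic cost. A potential is called continuous if it has a continuous representative.

\begin{theorem}[Jumps]\label{T:jumps}
In each of the following settings there are strictly feasible data, with $X,Y$ convex, $\bar h$ constant and $f,g$ polynomial, such that neither component of any minimizer of $I$ is continuous or belongs to $W^{1,1}_{loc}$:
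\begin{itemize}
\item[(i)] $m=n=1$ and $s=xy$;
\item[(ii)] $m=n=2$ and $s=x\cdot y$;
\item[(iii)] $m,n$ arbitrary and $s=x_1y_1$.
\end{itemize}
In case (i) the conclusion holds for all data $(s,\bar h,f,g)$ with $\int f=\int g$ in a $C^1$ neighbourhood of the example.
\end{theorem}

In particular Levin's original dual problem, which is posed over continuous functions, need not have a solution.

Our last theorem locates the obstruction to better regularity. Call Borel sets $S\subset X$ and $T\subset Y$ a \emph{splitting pair} if $H^{m-1}(S)>0$, $H^{n-1}(T)>0$, and $s$ has the form $p(x)+q(y)$ on $S\times T$. Call it a \emph{level} splitting pair if, in addition, $f$ is constant on $S$ and $g$ is constant on $T$. For smooth $s$, $S$ and $T$, splitting implies that $S\times T$ is totally null for the pseudo-metric of Kim and McCann \cite{KimMcCann}.

\begin{theorem}[Regularity in the absence of splitting]\label{T:split}
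Let the data be continuous and strictly feasible, and let $(u,v)$ minimize $I$.
\begin{itemize}
\item[(a)] If there is no splitting pair, or if $\bar h$ is constant and there is no level splitting pair, then $u\in C(X)$ and $v\in C(Y)$.
\item[(b)] Let $m,n\ge2$, let $\bar h$ be constant, and let $s,f,g$ be Lipschitz. Assume that $f\in C^1(X^\circ)$ and $g\in C^1(Y^\circ)$, with
\[
H^{m-1}(\{\nabla f=0\})=H^{n-1}(\{\nabla g=0\})=0.
\]
If there is no level splitting pair, then $u$ and $v$ are Lipschitz on $X$ and $Y$.
\end{itemize}
\end{theorem}

The surplus $x\cdot y$ splits on $S\times T$ exactly when $S-S$ is orthogonal to $T-T$. It therefore has no splitting pair in dimension three or more. In the plane, for densities and capacity as in (b), the potentials of the quadratic cost are Lipschitz unless $f$ is constant on a positive length of some line and $g$ is constant on a positive length of a perpendicular line. This exception cannot be removed, as we show in Section \ref{S6}. There we also give, in every dimension $d\ge2$, real-analytic data for the quadratic cost whose potential is a cone opening in either direction (Proposition \ref{P:cone}). This rules out differentiability, semiconcavity and semiconvexity.

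The idea behind the Main Theorem is as follows. The number $-u(x)$ is a quantile of the function $s(x,\cdot)+v$, taken at a level which moves with $x$. Formally this gives
\[
|\nabla u|\le\Lip(s)+\frac Ca,\qquad|\nabla v|\le\Lip(s)+\frac Cb,
\]
where $a(x)=\int\delta_0(w)dy$ and $b(y)=\int\delta_0(w)dx$. Thus $u$ is steep at $x$ only if $v$ is steep along $\{w(x,\cdot)=0\}$, and conversely. This circular estimate cannot be closed pointwise, by Theorem \ref{T:jumps}, but it can be closed in the mean. Along a line in $X$, the \emph{first} zero of $w(\cdot,y)$ is a point where one of the two functions $\Lip(s)t\pm u(t)$ sets a record. The record points do not depend on $y$, and the variation of $u$ on them is controlled by $\osc u$ and $\Lip(s)$. A Cauchy--Schwarz argument in the manner of Schur's test then bounds the whole variation of $v$ by this part of the variation of $u$. The use of running maxima goes back to F.~Riesz's rising sun lemma. The resulting estimate is similar in spirit, though not in proof, to the perimeter bound for stable nonlocal minimal surfaces in \cite{CSV}.

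Section \ref{S2} derives the quantile conditions and a smooth approximation to them. Section \ref{S3} proves the Main Theorem. Sections \ref{S4} and \ref{S5} prove the two parts of Theorem \ref{T:split}. The examples are in Section \ref{S6}, and Section \ref{S7} lists some questions that we leave open.

\section{Quantile conditions}\label{S2}

For every $h\in\Gamma$ and every pair $(u,v)$, the marginal constraints give
\begin{equation}\label{gap}
I(u,v)-\iint sh=\iint\big(w_+(\bar h-h)+w_-h\big).
\end{equation}
This identity expresses the complementary slackness of \cite{KMS}. We also note that \eqref{S} implies $\bar h\ge2\kappa$ and
\begin{equation}\label{room}
\kappa|Y|\le f(x)\le\int\bar h(x,y)dy-\kappa|Y|.
\end{equation}
Here and below, each statement has a counterpart with the roles of $X$ and $Y$ exchanged, which we use without comment. The $L^1$ step in the next proof is a version of the coercivity estimate of \cite{KMS}.

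\begin{lemma}[Quantiles and uniform bound]\label{L:quantile}
Assume \eqref{S} and let $(u,v)$ minimize $I$. Then for almost every $x$,
\begin{equation}\label{quantile}
\int_{\{w(x,\cdot)>0\}}\bar h(x,y)dy\le f(x)\le\int_{\{w(x,\cdot)\ge0\}}\bar h(x,y)dy.
\end{equation}
If $\int v=0$, then $\|u\|_\infty+\|v\|_\infty\le C\|s\|_\infty$, where $C$ depends only on $|X|$, $|Y|$, $\kappa$ and $\|\bar h\|_\infty$.
\end{lemma}

\begin{proof}
For every measurable $E\subset X$, the right derivatives of $t\mapsto I(u\pm t1_E,v)$ at $t=0$ are non-negative. This is \eqref{quantile}.

Using \eqref{gap} twice with $h=h_0$, we get
\[
\kappa\|w\|_{L^1}\le I(u,v)-\iint sh_0\le I(0,0)-\iint sh_0\le\|\bar h\|_\infty\|s\|_{L^1}.
\]
Hence $\iint|u+v|\le C\|s\|_\infty$. Since $\int v=0$, we have $|Y|\|u\|_{L^1}\le\iint|u+v|$, and so $\|u\|_{L^1}+\|v\|_{L^1}\le C\|s\|_\infty$. By \eqref{room} and \eqref{quantile}, each of the sets $\{w(x,\cdot)\ge0\}$ and $\{w(x,\cdot)\le0\}$ has volume at least $\kappa|Y|/\|\bar h\|_\infty$. By Chebyshev's inequality each contains a point where $|v|\le C\|s\|_\infty$. These two points bound $u(x)$ from below and from above.
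\end{proof}

To differentiate \eqref{quantile} we replace the indicator functions by logistic functions, as is done for numerical purposes in \cite{Wu}. A quadratic penalty (compare \cite{KMSduality}) allows us to approximate any prescribed minimizer. In the next lemma and in Section \ref{S3}, $c$ and $C$ denote positive constants with the dependence allowed in the Main Theorem.

\begin{lemma}[Smoothing]\label{L:smooth}
Let the data be Lipschitz and strictly feasible, with $\Lip(s)\le1$ and $\|s\|_\infty\le\operatorname{diam}(X\times Y)$. Let $(u,v)$ minimize $I$, with $\int v=0$. Then there are $\epsilon_k\to0$ in $(0,1]$ and Lipschitz pairs $(u_k,v_k)\to(u,v)$ in $L^2$ with the following properties. Put $w_k=s+u_k+v_k$ and
\[
\sigma_k(t)=\frac1{1+e^{-t/\epsilon_k}},\qquad a_k(x)=\int\sigma_k'(w_k)dy,\qquad b_k(y)=\int\sigma_k'(w_k)dx.
\]
Then $|u_k|,|v_k|\le C$, the marginals of $\sigma_k(w_k)\bar h$ converge uniformly to $f$ and $g$, and almost everywhere
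\begin{equation}\label{gradient}
|\nabla u_k|\le1+\frac C{a_k},\qquad|\nabla v_k|\le1+\frac C{b_k}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{L:quantile} we can choose Lipschitz functions $\varphi,\psi$, depending on $k$, with $|\varphi|,|\psi|\le C$ and $\|u-\varphi\|_{L^2}^2+\|v-\psi\|_{L^2}^2\le1/k$. Choose $0<\lambda\le1/k$ with $\lambda(\Lip\varphi+\Lip\psi)\le1$, and set $\epsilon_k=\lambda/k$. The function $\Phi(t)=\epsilon_k\log(1+e^{t/\epsilon_k})$ satisfies $\Phi'=\sigma_k$ and $t_+\le\Phi(t)\le t_++\epsilon_k$. Let $(u_k,v_k)$ minimize the continuous, strongly convex functional
\[
\iint\Phi(s+U+V)\bar h-\int Uf-\int Vg+\frac\lambda2\big(\|U-\varphi\|_{L^2}^2+\|V-\psi\|_{L^2}^2\big)
\]
over $(U,V)\in L^2(X)\oplus L^2(Y)$. Comparing with $(u,v)$ and using $I(u_k,v_k)\ge I(u,v)$ gives
\[
\|u_k-\varphi\|_{L^2}^2+\|v_k-\psi\|_{L^2}^2\le\frac{1+2\|\bar h\|_{L^1}}k.
\]
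Thus $(u_k,v_k)\to(u,v)$ in $L^2$.

The Euler--Lagrange equation for $u_k$ is
\begin{equation}\label{EL}
\int\sigma_k\big(s(x,y)+u_k(x)+v_k(y)\big)\bar h(x,y)dy+\lambda\big(u_k(x)-\varphi(x)\big)=f(x).
\end{equation}
It has the form $G(x,u_k(x))=0$, where $G(x,t)$ is Lipschitz in $x$ uniformly in $t$, and $\partial_tG\ge\lambda$. So $u_k$ has a Lipschitz representative, for which \eqref{EL} holds everywhere.

If $u_k(x)>\varphi(x)$, then \eqref{EL} and \eqref{room} give $\int(1-\sigma_k(w_k))\bar h\,dy\ge\kappa|Y|$. Since $1-\sigma_k(1)\to0$, the set $\{w_k(x,\cdot)<1\}$ has volume at least $c$ once $k$ is large. It therefore contains a point where $|v_k|\le C$, and $u_k(x)\le C$ follows. The lower bound is proved in the same way. We discard the finitely many remaining $k$. The term $\lambda(u_k-\varphi)$ in \eqref{EL} now tends to zero uniformly, which gives the convergence of the marginals.

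Finally, by the theorems of Rademacher and Fubini and by dominated convergence, we may differentiate \eqref{EL} at almost every $x$:
\begin{align*}
\Big(\lambda+\int\sigma_k'(w_k)\bar h\,dy\Big)\nabla u_k
={}&-\int\sigma_k'(w_k)\bar h\,\nabla_xs\,dy\\
&+\nabla f+\lambda\nabla\varphi-\int\sigma_k(w_k)\nabla_x\bar h\,dy.
\end{align*}
The second line is bounded by $C$. Since $|\nabla_xs|\le1$ and $\bar h\ge2\kappa$, we obtain \eqref{gradient}.
\end{proof}

\section{Bounds in $BV$}\label{S3}

This section contains the central estimate. We begin with a Poincar\'e inequality in which $|\nabla u|$ is replaced by a weight $\rho$. The integral of the weight is controlled by the oscillation of $u$ alone, and one weight serves for all $1$-Lipschitz perturbations of $u$. We write $z_Q$ for the mean of $z$ over $Q$.

\begin{lemma}[Record bound]\label{L:record}
Let $u$ be Lipschitz on a coordinate cube $Q\subset\R^m$ of side $r$. There is a measurable function $\rho$ on $Q$ with
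\[
0\le\rho\le1+|\nabla u|\quad\text{a.e.},\qquad\int_Q\rho\le2mr^{m-1}(r+\osc u),
\]
and with the following property. For every $1$-Lipschitz function $\ell$ on $Q$ and every $\sigma\in C^1(\R)$ with $\sigma'>0$, the function $z=\sigma(u+\ell)$ satisfies
\begin{equation}\label{poincare}
\int_Q|z-z_Q|\le2mr\int_Q\sigma'(u+\ell)\rho.
\end{equation}
\end{lemma}

\begin{proof}
Take $Q=[0,r]^m$. On each segment parallel to the $i$th axis, regard $u$ as a function of $t=x_i$ and put
\[
M_i^\pm(t)=\max_{0\le\tau\le t}\big(\tau\pm u(\tau)\big).
\]
This defines Lipschitz functions on $Q$ which are non-decreasing in $x_i$. Let $\rho$ be the largest of the $2m$ functions $\partial_iM_i^\pm$.

The running maximum of a Lipschitz function has derivative zero where it exceeds the function. Almost everywhere else it has the same derivative as the function. Hence $0\le\rho\le1+|\nabla u|$. Each $M_i^\pm$ increases by at most $r+\osc u$ along each segment, which gives the bound on $\int\rho$.

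Fix one segment and let $Z^\pm(t)=\max_{\tau\le t}(\pm z(\tau))$. If $Z^\pm(t)=\pm z(t)$, then for all $\tau\le t$ we have $\pm(u+\ell)(\tau)\le\pm(u+\ell)(t)$, and therefore $\tau\pm u(\tau)\le t\pm u(t)$. Thus $M_i^\pm=t\pm u$ on the set $\{Z^\pm=\pm z\}$. Almost everywhere on this set,
\[
(Z^\pm)'=\pm\sigma'(u+\ell)(u'+\ell')\le\sigma'(u+\ell)(1\pm u')=\sigma'(u+\ell)(M_i^\pm)'.
\]
Off this set $(Z^\pm)'=0$. The oscillation of $z$ on the segment is therefore
\[
\int_0^r\big((Z^+)'+(Z^-)'\big)dt\le2\int_0^r\sigma'(u+\ell)\rho\,dt.
\]
Now $\int_Q|z-z_Q|\le|Q|^{-1}\iint_{Q\times Q}|z(x)-z(x')|$. Pass from $x$ to $x'$ by changing one coordinate at a time, and bound each of the $m$ increments by the oscillation on the corresponding segment. Integration gives \eqref{poincare}.
\end{proof}

\begin{proposition}[Reciprocal bound]\label{P:reciprocal}
In the setting of Lemma \ref{L:smooth}, for all large $k$,
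\[
\int_X\frac{dx}{a_k(x)}+\int_Y\frac{dy}{b_k(y)}\le C.
\]
\end{proposition}

\begin{proof}
By symmetry it suffices to bound the second integral. For $y\in Y$ let $z=\sigma_k(w_k(\cdot,y))$. By the convergence of the marginals and \eqref{room}, for large $k$ and all $y$ we have
\[
\int_Xz\ge2\gamma,\qquad\int_X(1-z)\ge2\gamma,\qquad\text{where }\gamma:=\frac{\kappa|X|}{4\|\bar h\|_\infty}.
\]
Fix a connected finite union $\Omega\subset X^\circ$ of open coordinate cubes with $|X\setminus\Omega|\le\gamma$. Apply Lemma \ref{L:record} to $u_k$ on each cube, extend the weights by zero, and let $\rho$ be their maximum. Then $\rho$ is independent of $y$, and
\[
\rho\le1+|\nabla u_k|,\qquad\int_X\rho\le C.
\]
We use \eqref{poincare} with $\ell=s(\cdot,y)+v_k(y)$. For overlapping cubes,
\[
|Q\cap Q'|\,|z_Q-z_{Q'}|\le\int_Q|z-z_Q|+\int_{Q'}|z-z_{Q'}|.
\]
Since $\Omega$ is connected, it follows that $\int_\Omega|z-z_\Omega|\le C\int\sigma_k'(w_k)\rho\,dx$. Because $0<z<1$ and $z(1-z)=\epsilon_k\sigma_k'(w_k)$, we deduce
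\begin{align*}
\frac{\gamma^2}{|X|}\le|\Omega|z_\Omega(1-z_\Omega)&=\int_\Omega z(1-z)+\int_\Omega(z-z_\Omega)^2\\
&\le\epsilon_kb_k(y)+C\int\sigma_k'(w_k)\rho\,dx.
\end{align*}
Put $\xi=(\rho-2)_+$. Since $\rho\le2+\xi$, the Cauchy--Schwarz inequality yields
\[
c\le b_k(y)+\Big(b_k(y)\int\sigma_k'(w_k)\xi^2dx\Big)^{1/2}.
\]
One of the two terms on the right is at least $c/2$. In either case
\[
\frac1{b_k(y)}\le C+C\int\sigma_k'(w_k(x,y))\,\xi(x)^2dx.
\]
We integrate in $y$. By \eqref{gradient} we have $\xi\le(|\nabla u_k|-1)_+\le C/a_k$, and so
\[
\int_Y\frac{dy}{b_k}\le C+C\int_Xa_k\xi^2dx\le C+C\int_X\xi\,dx\le C+C\int_X\rho\,dx\le C.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the Main Theorem]
Multiplying $s,u,v$ by one positive number preserves minimality. So does adding to them three constants whose sum is zero. After dividing by any number larger than $\Lip(s)$, we may therefore assume that we are in the setting of Lemma \ref{L:smooth}, and must show that the left side is at most $C$. Lemma \ref{L:quantile} bounds the oscillations. Proposition \ref{P:reciprocal} and \eqref{gradient} give $\int|\nabla u_k|+\int|\nabla v_k|\le C$. The total variation is lower semicontinuous under $L^1$ convergence, which completes the proof.
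\end{proof}

\section{Continuity of optimizers}\label{S4}

Given a measurable $\chi:X\to[0,1]$, let $\wall(\chi)$ be the set of points of $X^\circ$ which have no neighbourhood where $\chi=0$ a.e.\ and no neighbourhood where $\chi=1$ a.e. For a set $A$ put $\wall(A)=\wall(1_A)$. A wall is relatively closed in $X^\circ$ and has two elementary properties.
\begin{itemize}
\item[(W1)] On a connected open subset of $X^\circ$ which avoids the wall, either $\chi=0$ a.e.\ or $\chi=1$ a.e. In particular, the wall is non-empty if $0<\int\chi<|X|$.
\item[(W2)] An open set which meets the wall meets it in a set of positive $H^{m-1}$ measure.
\end{itemize}
The second follows from the first, because a relatively closed $H^{m-1}$-null set cannot disconnect a ball.

Let $u^*(x)$ and $u_*(x)$ be the limits as $r\to0$ of the essential supremum and infimum of $u$ on $X\cap B_r(x)$. These functions are upper and lower semicontinuous respectively, and $u_*\le u\le u^*$ a.e. The next proposition contains Theorem \ref{T:split}(a).

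\begin{proposition}[The largest jump]\label{P:largest}
Let the data be continuous and strictly feasible, and let $(u,v)$ minimize $I$. Then
\[
J:=\max_X(u^*-u_*)=\max_Y(v^*-v_*).
\]
If $J=0$, then $u,v$ are continuous and \eqref{quantile} holds at every point. If $J>0$, then there is a splitting pair, which can be taken to be a level pair when $\bar h$ is constant. If $J>0$ and $s$ is Lipschitz, then neither $u$ nor $v$ belongs to $W^{1,1}_{loc}$.
\end{proposition}

\begin{proof}
Fix $x\in X$. There are two sequences tending to $x$, consisting of points where \eqref{quantile} holds, along which $u$ tends to $u^*(x)$ and to $u_*(x)$. Fatou's lemma gives
\begin{equation}\label{envelope}
\int_{\{s(x,\cdot)+u^*(x)+v>0\}}\bar h(x,y)dy\le f(x)\le\int_{B_x}\bar h(x,y)dy,
\end{equation}
where $B_x:=\{s(x,\cdot)+u_*(x)+v\ge0\}$.

Suppose $u^*(x)>u_*(x)$. Then $B_x$ is contained in the first domain of integration in \eqref{envelope}, so the two sets agree up to a null set. Hence
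\begin{equation}\label{omit}
f(x)=\int_{B_x}\bar h(x,y)dy,\qquad s(x,\cdot)+u^*(x)+v\le0\quad\text{a.e. on }Y\setminus B_x.
\end{equation}
By \eqref{room} we have $0<|B_x|<|Y|$, so $\wall(B_x)$ is non-empty. At each of its points $y$,
\begin{equation}\label{cover}
v^*(y)\ge-s(x,y)-u_*(x),\qquad v_*(y)\le-s(x,y)-u^*(x).
\end{equation}
Thus $\max(v^*-v_*)\ge\max(u^*-u_*)$, and equality holds by symmetry. If $J=0$, the assertions follow from \eqref{envelope}.

Assume $J>0$, and put $K_X=\{u^*-u_*=J\}$ and $K_Y=\{v^*-v_*=J\}$. For $x\in K_X$ both inequalities in \eqref{cover} must be equalities. Therefore
\begin{equation}\label{equality}
\wall(B_x)\subset K_Y,\qquad s(x,y)=-u_*(x)-v^*(y)\quad\text{for }y\in\wall(B_x).
\end{equation}
On $K_X$ the function $u_*=u^*-J$ is both lower and upper semicontinuous. So $s(x,\cdot)+u_*(x)+v$ depends continuously on $x\in K_X$, in the uniform norm. By \eqref{omit}, it almost never takes a value in $(-J,0)$. Consequently $B_x$, up to null sets, is locally constant as a function of $x\in K_X$. The corresponding sets $A_y\subset X$, for $y\in K_Y$, have the same properties.

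Choose $y_0\in K_Y$ and $x_0\in\wall(A_{y_0})\subset K_X$. Let $S$ be the intersection of $\wall(A_{y_0})$ with a ball about $x_0$ so small that $B_x=B_{x_0}$ for all $x\in S$. Similarly, let $T$ be a non-empty relatively open subset of $\wall(B_{x_0})$ on which $A_y$ is constant. By (W2) and \eqref{equality}, $(S,T)$ is a splitting pair. If $\bar h$ is constant, \eqref{omit} shows that $f$ is constant on $S$ and $g$ is constant on $T$.

Finally, for $x\in K_X$ the function $1_{B_x}$ is a.e.\ a Lipschitz function of $s(x,\cdot)+v$. If $s$ is Lipschitz and $v\in W^{1,1}_{loc}$, then $1_{B_x}\in W^{1,1}_{loc}(Y^\circ)$. This is impossible, since $Y^\circ$ is connected and $0<|B_x|<|Y|$.
\end{proof}

\section{From continuous to Lipschitz potentials}\label{S5}

Throughout this section we assume the hypotheses of Theorem \ref{T:split}(b), including the absence of a level splitting pair. Dividing $f,g,\bar h$ by a constant, we take $\bar h=1$. By Proposition \ref{P:largest}, $u$ and $v$ are continuous and \eqref{quantile} holds everywhere.

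Let $\Sigma_X$ be the closed set of points of $X$ having no relative neighbourhood on which $u$ is Lipschitz, and define $\Sigma_Y$ likewise. By compactness, it is enough to show that these sets are empty.

A \emph{chart} in $X$ is an open set $U\subset X^\circ$ together with a bi-Lipschitz $C^1$ diffeomorphism $\Psi:D\times\Theta\to U$ such that $f(\Psi(\zeta,t))=t$. Here $D\subset\R^{m-1}$ is an open ball and $\Theta$ is an open interval. The hypersurfaces $\Psi(D\times\{t\})$ are the \emph{plaques} of the chart. Every non-critical point of $f$ in $X^\circ$ lies in a chart. Charts in $Y$ are defined using $g$.

\begin{lemma}[Propagation of singular points]\label{L:propagate}
For each $y\in\Sigma_Y$ there is a measurable $\chi_y:X\to[0,1]$ which equals $1$ a.e.\ on $\{w(\cdot,y)>0\}$ and $0$ a.e.\ on $\{w(\cdot,y)<0\}$, and whose wall $E_y$ has the following properties. It is non-empty, it is contained in $\Sigma_X\cap\{w(\cdot,y)=0\}$, and it meets every chart in a union of plaques.
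\end{lemma}

\begin{proof}
Let $L=\Lip(s)$. Suppose that two points $y,y'\in Y$ satisfy
\[
\tau:=v(y)-v(y')-L|y-y'|>0.
\]
Then $w(\cdot,y')\le w(\cdot,y)-\tau$, and \eqref{quantile} gives
\begin{equation}\label{window}
g(y')\le|\{w(\cdot,y)\ge\tau\}|<|\{w(\cdot,y)>0\}|\le g(y).
\end{equation}
To see that the middle inequality is strict, note that $0<g<|X|$. So the continuous function $w(\cdot,y)$ takes both a value $\ge\tau$ and a value $\le0$ on the connected set $X$. It follows from \eqref{window} that $v$ is $L$-Lipschitz on each level set of $g$. By symmetry, $u$ is $L$-Lipschitz on each level set of $f$.

Now let $y\in\Sigma_Y$. There are $y_k,y_k'\to y$ for which the corresponding numbers $\tau_k$ exceed $k|y_k-y_k'|$, and $\tau_k\to0$ by continuity. Put
\[
z_k=\min\{1,w(\cdot,y_k)_+/\tau_k\},\qquad N_k=\{0<z_k<1\}.
\]
By \eqref{window}, $\int z_k\to g(y)$ and $|N_k|\le\Lip(g)\tau_k/k$. Let $\chi_y$ be the weak-$*$ limit in $L^\infty$ of a subsequence of $z_k$. It has the stated values on the open sets $\{\pm w(\cdot,y)>0\}$, so $w(\cdot,y)=0$ on $E_y$. Also $E_y\ne\emptyset$, by (W1).

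On a ball in $X^\circ$ where $u$ is Lipschitz, $\int|\nabla z_k|=O(|N_k|/\tau_k)\to0$. There $z_k$ converges in $L^1$ to a constant, which is $0$ or $1$ because $|N_k|\to0$. Hence $E_y\subset\Sigma_X$.

In a chart, the functions $\zeta\mapsto w(\Psi(\zeta,t),y_k)$ are Lipschitz uniformly in $t$ and $k$, by the first paragraph. Therefore
\[
\iint_{D\times\Theta}|\nabla_\zeta(z_k\circ\Psi)|=O(|N_k|/\tau_k)\to0.
\]
So $\chi_y\circ\Psi$ is a.e.\ a function of $t$ alone, and $E_y$ meets the chart in a union of plaques.
\end{proof}

By (W1), $w(\cdot,y)$ cannot take both signs on a connected open subset of $X^\circ$ which avoids $E_y$. Here and below, taking both signs means taking a strictly positive and a strictly negative value.

\begin{proof}[Proof of Theorem \ref{T:split}(b)]
By symmetry it suffices to rule out $\Sigma_Y\ne\emptyset$. In that case, the wall of a point of $\Sigma_Y$ has positive $H^{m-1}$ measure. It thus contains a non-critical point of $f$, and hence a plaque $S\subset\Sigma_X$. For each $x\in S$, Lemma \ref{L:propagate} provides a function $\chi_x$ on $Y$ with wall $E_x\subset\Sigma_Y$. We shall use two facts.
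\begin{itemize}
\item[(A)] If $y\in\Sigma_Y$, then $w(\cdot,y)$ does not take both signs on $S$.
\item[(B)] If $T'$ is a non-empty relatively open subset of a plaque in $Y$, then the set $\{x\in S:w(x,\cdot)=0\text{ on }T'\}$ is $H^{m-1}$-null.
\end{itemize}
Fact (A) holds because the connected set $S$ is either contained in $E_y$ or disjoint from it. Fact (B) holds because there is no level splitting pair.

\emph{Step 1: a plaque across which the sign changes.} Cover the non-critical points of $g$ in $Y^\circ$ by countably many charts. By (B) and Fubini's theorem, $H^{m-1}$-almost every $x\in S$ has the following two properties in each of these charts. First, $w(x,\cdot)$ vanishes identically on the plaque at height $t$ only for a null set of $t$. Second, it vanishes identically on no ball; for this it suffices to test countably many balls.

Fix such a point $\hat x$. Its wall $E_{\hat x}$ contains a non-critical point of $g$, so it contains a plaque of one of the charts. Denote that chart by $V$, its plaques by $T_t$ for $t\in\Theta$, and the plaque just found by $T_{t_1}$. By the first property, $|E_{\hat x}\cap V|=0$. Hence any ball in $V$ centred on $T_{t_1}$ contains a smaller ball where $\chi_{\hat x}=1$ a.e., and another where $\chi_{\hat x}=0$ a.e. On these balls $w(\hat x,\cdot)\ge0$ and $w(\hat x,\cdot)\le0$ respectively. By the second property, $w(\hat x,\cdot)$ takes both signs arbitrarily near each point of $T_{t_1}$.

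\emph{Step 2: a change of sign along $S$.} There is $\hat y\in V$ for which $w(\cdot,\hat y)$ takes both signs on $S$. Otherwise, by Step 1, each point of $T_{t_1}$ would be a limit of points $y$ with $w(\cdot,y)\ge0$ on $S$, and also of points $y$ with $w(\cdot,y)\le0$ on $S$. Then $w=0$ on $S\times T_{t_1}$, contrary to (B). Put
\[
S^\pm=\{x\in S:\pm w(x,\hat y)>0\}.
\]
These sets are non-empty and relatively open in $S$.

\emph{Step 3: the contradiction.} Let $K$ be the closure in $\Theta$ of the set of $t$ such that $T_t\subset E_x$ for some $x\in S$. Then $t_1\in K$, and $T_t\subset\Sigma_Y$ for all $t\in K$. By (A) we have $\hat y\notin\Sigma_Y$, so $g(\hat y)\notin K$. The component $\Theta'$ of $\Theta\setminus K$ containing $g(\hat y)$ has an endpoint $t_2\in K$.

The connected open set $V'=\bigcup_{t\in\Theta'}T_t$ contains $\hat y$ and avoids $E_x$ for every $x\in S$. Hence $\pm w\ge0$ on $S^\pm\times V'$, and by continuity on $S^\pm\times T_{t_2}$. By (B), $w$ does not vanish identically on $S^+\times T_{t_2}$. So for some $x\in S^+$ we have $w(x,\cdot)>0$ on a non-empty relatively open set $T'\subset T_{t_2}$. Since $T'\subset\Sigma_Y$, fact (A) gives $w\ge0$ on $S\times T'$. Thus $w=0$ on $S^-\times T'$, which contradicts (B).
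\end{proof}

\section{Existence of jumps and cones}\label{S6}

We start from an explicit solution whose densities are discontinuous. We then show that the discontinuity of the potentials remains when the densities are smoothed.

Let $X=[-2,2]\times[0,1]^{m-1}$ and $Y=[-2,2]\times[0,1]^{n-1}$. Define
\[
\phi(t)=\begin{cases}t-2,&t<0,\\3-t,&t>0,\end{cases}\qquad
F(t)=\begin{cases}1,&t<0,\\\min\{3,7/(1+t)\},&t>0.\end{cases}
\]
Note that $\phi\le-1$ on $[-2,0)$ and $\phi\ge1$ on $(0,2]$. The \emph{model data} are $s=-x_1y_1$, $\bar h=1$, $f=F(x_1)$ and $g=F(y_1)$. We compute
\[
w_0:=-x_1y_1+\phi(x_1)+\phi(y_1)=\begin{cases}
7-(1+x_1)(1+y_1),&x_1>0,\ y_1>0,\\
-(x_1-1)(y_1+1),&x_1>0>y_1,\\
-(x_1+1)(y_1-1),&x_1<0<y_1,\\
-x_1y_1+x_1+y_1-4<0,&x_1<0,\ y_1<0.
\end{cases}
\]
From this formula, the indicator of $W_0=\{w_0>0\}$ has marginals $F(x_1)$ and $F(y_1)$. If $I_0$ denotes the dual functional of the model, \eqref{gap} gives
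\begin{equation}\label{excess}
\begin{split}
\mathcal E(p,q)&:=\iint_{W_0}[w_0+p+q]_-+\iint_{W_0^c}[w_0+p+q]_+\\
&\phantom{:}=I_0(\phi+p,\phi+q)-I_0(\phi,\phi)
\end{split}
\end{equation}
for bounded functions $p(x)$ and $q(y)$.

For $\delta>0$, call the sets $\{|x_1|\le\delta\}$ and $\{|y_1|\le\delta\}$ the \emph{layers}. Let $\mathcal D_\delta$ be the class of $C^1$ data with $\int f=\int g$ which satisfy the following conditions.
\begin{itemize}
\item[(D1)] $|s+x_1y_1|<\delta$ and $\Lip(s)<4$. Moreover $s$ has the form $p(x)+q(y)$ on each set $\{x_1=\alpha\}\times\{y_1=\beta\}$.
\item[(D2)] $\bar h$ depends only on $(x_1,y_1)$, with $|\bar h-1|<\delta$ and $\Lip(\bar h)<\delta$.
\item[(D3)] $|f-F(x_1)|<\delta$ where $|x_1|\ge\delta$. In the layer, $f$ depends only on $x_1$ and $\partial_1f>3$. The same holds for $g$.
\end{itemize}

\begin{lemma}[Stability outside the layers]\label{L:outside}
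If $\delta$ is small enough, all data in $\mathcal D_\delta$ are strictly feasible. Moreover, every minimizer normalized by $\int(v-\phi(y_1))dy=0$ satisfies $|u-\phi(x_1)|\le\frac12$ and $|v-\phi(y_1)|\le\frac12$ almost everywhere outside the layers.
\end{lemma}

\begin{proof}
\emph{Step 1: strict feasibility.} For $t>0$ let $e(t)=3-F(t)\in[0,\frac23]$, and let $\mu=\int_0^2e\in(0,\frac49)$. Define $h_*$ on the four quadrants, in the order used for $w_0$, to be
\[
1-\frac\mu8,\qquad\frac{1-e(x_1)}2+\frac\mu8,\qquad\frac{1-e(y_1)}2+\frac\mu8,\qquad\frac\mu8.
\]
Then $h_*$ has the model marginals, and $\mu/8\le h_*\le1-\mu/8$.

Given data in $\mathcal D_\delta$, replace $h_*$ by $f(x)/4$ where $|x_1|\le\delta$, and by $g(y)/4$ where $|y_1|\le\delta<|x_1|$. In the layers $f$ and $g$ lie between $1-\delta$ and $3+\delta$, so the bounds on $h_*$ persist. The new marginals $\tilde f,\tilde g$ differ from $f,g$ by $O(\delta)$ uniformly. Adding the function
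\[
\tfrac14(f-\tilde f)(x)+\tfrac14(g-\tilde g)(y)-\tfrac1{16}\textstyle\int(f-\tilde f)=O(\delta)
\]
corrects them. So \eqref{S} holds with $\kappa=\mu/16$ for all small $\delta$.

\emph{Step 2: uniqueness for the model.} We claim that if $\mathcal E(p,q)=0$, then $p$ and $-q$ equal the same constant a.e. Let $q^\pm$ be limits, along a sequence $r\to0$, of the means of $q$ over the slabs $\{0<\pm(y_1+1)<r\}$. We average the sign conditions on $w_0+p+q$ over these slabs. For almost every $x$ this gives
\begin{align*}
p(x)+q^+\le0\le p(x)+q^-&\qquad\text{if }x_1>1,\\
p(x)+q^-\le0\le p(x)+q^+&\qquad\text{if }0<x_1<1.
\end{align*}
So $q^+=q^-=:-\alpha$, and $p=\alpha$ on $\{x_1>0\}$. Averaging instead over slabs adjacent to $x_1=1$ gives $q=-\alpha$ on $\{y_1<0\}$. In the same way, $p=\beta$ on $\{x_1<0\}$ and $q=-\beta$ on $\{y_1>0\}$ for some constant $\beta$. In the quadrant $x_1,y_1>0$ the continuous function $w_0$ takes both signs. There $w_0+\alpha-\beta$ cannot have the sign opposite to that of $w_0$, so $\alpha=\beta$.

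\emph{Step 3: convergence in $L^1$.} Suppose the lemma fails along a sequence $\delta_k\to0$, with data $(s_k,\bar h_k,f_k,g_k)$ and normalized minimizers $(\phi+p_k,\phi+q_k)$. By Step 1 and Lemma \ref{L:quantile}, $p_k$ and $q_k$ are uniformly bounded. The dual functionals converge to $I_0$ uniformly on bounded subsets of $L^\infty$, so $\mathcal E(p_k,q_k)\to0$ by \eqref{excess}. Being convex and continuous on $L^2$, the functional $\mathcal E$ is weakly lower semicontinuous. Step 2 and the normalization then show that $p_k,q_k\to0$ weakly.

Fix $0<r\le1$ and consider the four slabs $\{0<\pm(y_1+1)<r\}$ and $\{0<\pm(y_1-1)<r\}$, each of volume $r$. For almost every $x$,
\begin{equation}\label{slabs}
0<w_0(x,\cdot)<r\ \text{ on one slab},\qquad-r<w_0(x,\cdot)<0\ \text{ on another}.
\end{equation}
For large $k$, the means of $q_k$ over all four slabs are at most $r$ in absolute value. Jensen's inequality on the two slabs in \eqref{slabs} then gives
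\[
r\int_X\big(|p_k|-2r\big)_+dx\le\mathcal E(p_k,q_k)\to0.
\]
As $r$ is arbitrary, $p_k\to0$ in $L^1$. By symmetry $q_k\to0$ in $L^1$.

\emph{Step 4: the pointwise bound.} Let $x$ lie outside the layer and satisfy \eqref{quantile}, as well as \eqref{slabs} with $r=\frac14$. Write $w_k=s_k+\phi(x_1)+p_k+\phi(y_1)+q_k$. If $p_k(x)<-\frac12$, then
\[
\{w_k(x,\cdot)\ge0\}\subset\{w_0(x,\cdot)\ge\tfrac14\}\cup\{q_k\ge\tfrac14-\delta_k\}.
\]
Hence $f_k(x)\le F(x_1)-\frac14+o(1)$, uniformly in $x$. Similarly, $p_k(x)>\frac12$ implies $f_k(x)\ge F(x_1)+\frac14-o(1)$. Both contradict (D3) for large $k$. The same argument applies to $q_k$, so the conclusion of the lemma holds for large $k$, a contradiction.
\end{proof}

The lemma shows that the potentials change by a definite amount across the layers. We now show that they cannot do so continuously.

\begin{proposition}[Persistence of the jump]\label{P:persist}
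If $\delta$ is small enough and the data lie in $\mathcal D_\delta$, then $I$ has no minimizer in $C(X)\oplus C(Y)$.
\end{proposition}

\begin{proof}
Take $\delta\le10^{-3}$ so small that Lemma \ref{L:outside} applies. Suppose $(u,v)$ is a continuous minimizer, normalized as there. Then \eqref{quantile} holds everywhere by Proposition \ref{P:largest}, and $|u|,|v|\ge\frac12$ outside the layers. By (D1), $|s(x,y)|\le3\delta$ whenever $x$ or $y$ lies in its layer.

Since $u$ has opposite signs on the two sides of the layer, it vanishes at a point $x^0$ with $|x^0_1|<\delta$. By \eqref{room} and \eqref{quantile}, there is $y^0$ with $w(x^0,y^0)=0$. Then $|v(y^0)|\le3\delta$, so $y^0$ lies in the layer. Put
\[
P(x)=w(x,y^0),\qquad Q(y)=w(x^0,y).
\]
We have $|P-u|\le6\delta$ and $|Q-v|\le3\delta$. Hence
\begin{equation}\label{trap}
\{|P|\le\tfrac14\}\text{ and }\{|Q|\le\tfrac14\}\text{ are contained in the layers.}
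\end{equation}
The remainder
\[
R(x,y):=w(x,y)-P(x)-Q(y)=s(x,y)-s(x,y^0)-s(x^0,y)+s(x^0,y^0)
\]
vanishes on $\{x_1=x_1^0\}\times\{y_1=y_1^0\}$ by (D1). It therefore satisfies
\begin{align}
|R(x,y)|&\le8\big(|x_1-x_1^0|+|y_1-y_1^0|\big),\label{fine}\\
|R(x,y)|&\le12\delta\quad\text{if $x$ or $y$ lies in its layer.}\label{crude}
\end{align}

For a non-empty compact $A\subset X$, let $d(A)$ be the diameter of its projection on the first axis. Define the compact set
\[
A'=\Big\{y\in Y:\min_Aw(\cdot,y)\le0\le\max_Aw(\cdot,y)\Big\}.
\]
We make the symmetric definitions for subsets of $Y$. Suppose $A$ lies in the layer, and choose $x,\tilde x\in A$ with $\tilde x_1-x_1=d(A)$. By (D2), (D3) and \eqref{quantile},
\begin{align*}
3d(A)\le f(\tilde x)-f(x)&\le4\delta\,d(A)+(1+\delta)\big|\{w(\tilde x,\cdot)\ge0\ge w(x,\cdot)\}\big|\\
&\le4\delta\,d(A)+(1+\delta)\,d(A').
\end{align*}
Thus
\begin{equation}\label{double}
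d(A')\ge2d(A)\qquad\text{whenever $A$ lies in a layer.}
\end{equation}

Let $A_0$ be a segment through $x^0$, parallel to the first axis and of positive length, on which $|P|\le\frac18$. Put $A_{j+1}=A_j'$ and $d_j=d(A_j)$. These sets lie alternately in $X$ and $Y$, and contain $x^0$ or $y^0$ accordingly. Let $M_j$ be the maximum of $|P|$ or $|Q|$ on $A_j$. The definition of $A_j'$ shows that $M_{j+1}-M_j$ is at most the maximum of $|R|$ on the product of $A_j$ and $A_{j+1}$.

We claim that every $A_j$ lies in a layer. For $A_0$ this follows from \eqref{trap}. Assume it for $A_0,\dots,A_j$. Then $d_j\le2\delta$, and \eqref{double} gives $\sum_{i\le j}d_i\le4\delta$. Using \eqref{fine} for the first $j$ steps and \eqref{crude} for the last one, we get
\[
M_{j+1}\le\frac18+8\sum_{i<j}(d_i+d_{i+1})+12\delta\le\frac18+76\delta\le\frac14.
\]
By \eqref{trap}, $A_{j+1}$ lies in a layer, which proves the claim. Now \eqref{double} gives $2^jd_0\le2\delta$ for all $j$. This is impossible, since $d_0>0$.
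\end{proof}

\begin{proof}[Proof of Theorem \ref{T:jumps}]
Fix $\delta$ as in Proposition \ref{P:persist}. By that proposition and Proposition \ref{P:largest}, every minimizer for data in $\mathcal D_\delta$ has $J>0$. So neither of its components is continuous or in $W^{1,1}_{loc}$.

The function $F$ rises by $2$ across an interval of length $2\delta$, so some smooth function of one variable satisfies (D3). The inequalities in (D3) are strict, so some polynomial does too. Use this polynomial for both $f$ and $g$, and take $\bar h=1$ and $s=-x_1y_1$. The reflection $y_1\mapsto-y_1$ gives (i) and (iii). When $m=n=1$, the splitting condition in (D1) and the requirements of dependence on the first coordinates are vacuous. Then $\mathcal D_\delta$ is open in $C^1$ among data of equal masses.

For (ii), use instead
\[
s=-x_1y_1+\frac\delta5(x_1y_2+x_2y_1),
\]
which satisfies (D1). It equals $x\cdot My$ for an invertible matrix $M$. The change of variable $y\mapsto My$ turns it into $x\cdot y$, turns $Y$ into a parallelogram, and keeps the capacity constant and the densities polynomial.
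\end{proof}

In the planar example, before changing variables, we may add $\zeta(x_1)x_2$ to $f$ and $\zeta(y_1)y_2$ to $g$. If $\zeta\ge0$ is small, smooth and vanishes exactly on $[-\delta,\delta]$, the data remain in $\mathcal D_\delta$ and the densities have no critical points. So the hypothesis on level splitting pairs cannot be dropped from Theorem \ref{T:split}(b).

We end with an example showing that Lipschitz potentials need not inherit any second order bound from the cost.

\begin{proposition}[Conical potentials]\label{P:cone}
Let $d\ge2$ and $0<|\alpha|<1$. In $\R^d$ let $X=\{|x|\le1\}$ and $Y=\{1\le|y|\le2\}$, and take $s=x\cdot y$ and $\bar h=1$. There are real-analytic, strictly feasible densities $f,g$ for which $(\alpha|x|,0)$ is the only minimizer of $I$, up to opposite additive constants.
\end{proposition}

\begin{proof}
Let $f,g$ be the marginals of $1_W$, where $W=\{x\cdot y+\alpha|x|>0\}$. By rotational symmetry, $f$ is constant. The ratio $g(y)/|X|$ is the proportion of the unit sphere on which the first coordinate exceeds $-\alpha/|y|$. It is an analytic, strictly monotone function of $|y|\in[1,2]$ with values in $(0,1)$. Hence $h_0=g(y)/|X|$ satisfies \eqref{S}.

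By \eqref{gap} with $h=1_W$, the pair $(\alpha|x|,0)$ is a minimizer, and every minimizer has $w\ge0$ a.e.\ on $W$ and $w\le0$ a.e.\ off $W$. There is no level splitting pair: for $d\ge3$ there is no splitting pair at all, and for $d=2$ the level sets of $g$ are circles. So every minimizer is continuous, by Theorem \ref{T:split}(a).

Since $|\alpha|<|y|$, the function $x\cdot y+\alpha|x|$ takes both signs near each of its zeros in $X\times Y$. Thus $w$ vanishes at all these zeros. Taking $x=0$ shows that $v$ is constant, say $v=0$. For each $x$ there is $y\in Y$ with $x\cdot y=-\alpha|x|$, and so $u(x)=\alpha|x|$.
\end{proof}

This potential is not differentiable at the centre of $X$. It is not semiconcave if $\alpha>0$, and not semiconvex if $\alpha<0$.

\section{Perspectives}\label{S7}

Our proof of Lipschitz continuity requires constant capacity, because it uses the level sets of $f$ and $g$ to keep the walls from crossing one another. We do not know whether, for arbitrary strictly feasible Lipschitz data, the absence of splitting pairs already makes the potentials Lipschitz. Theorem \ref{T:split}(a) gives only continuity in that generality.

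The Main Theorem also raises questions about the measures $Du$ and $Dv$. Jumps can be unavoidable, but is there always a minimizer whose derivatives have no Cantor part? For real-analytic data on the line, can one choose a minimizer with finitely many jumps?

Finally, we have not treated the questions in \cite{KMS} about the boundary of the saturated set. The coarea formula and the Main Theorem show that $\{w>t\}$ has finite perimeter in $X^\circ\times Y^\circ$ for almost every $t$, but they give no information about the particular level $t=0$.

\end{document}
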